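# The multiplier of the second variation in metric sub-regularity of affine optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider control-affine problems with free end state and a convex compact control set $U$. Quadratic growth of the cost in $L^1$ means that the sum of the first and the second variation is coercive. The known general sufficient condition for Strong Metric sub-Regularity (SMsR) of the optimality mapping asks for the same with the second variation doubled. We study the least multiplier $\theta(U)\in[1,2]$ that can replace 2 in all problems with control set $U$ and data measurable in time. For semi-algebraic $U$ we prove that $\theta(U)=1$ if and only if the Laplacian of the support function of $U$ is a Muckenhoupt $A_1$ weight. For bodies of dimension at least two with radii of curvature between $r>0$ and $R$, we prove that $\theta(U)\le(\sqrt{2R}+\sqrt r)^2/(\sqrt R+\sqrt{2r})^2$, and that this bound is attained. For polyhedra and for Baire-typical convex sets, $\theta(U)=2$. For the convex hull of two perpendicular concentric unit discs, the multiplier 2 cannot be lowered even for $C^\infty$ data.

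**Key words:** optimal control, affine control problems, metric sub-regularity, quadratic growth, support function, Muckenhoupt weights

**AMS subject classifications:** 49K40, 49J53, 49K15, 52A20

## 1 Introduction

We are concerned with the problem

$$\min\Big\{J(u):=\int_0^T g(t,x(t),u(t))\,dt\Big\} \tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x^0\in\mathbb R^n, \tag{2}$$

$$u(t)\in U\quad\text{for a.e. } t\in[0,T]. \tag{3}$$

Both $f$ and $g$ are affine in $u$. Throughout, $U\subset\mathbb R^m$ is a convex compact set with more than one point, and $\mathcal U$ is the set of measurable functions satisfying (3). Pontryagin's conditions for a triple $y=(x,u,p)$ form an inclusion $0\in\mathcal F(y)$, whose stability is expressed by the following property [7].

**Definition 1.1** *Let $\mathcal F$ be a set-valued mapping from a metric space $\mathcal Y$ to a normed space $\mathcal Z$, and let $0\in\mathcal F(\hat y)$. We call $\mathcal F$* SMsR *at $\hat y$ if there is $c$ such that $d_{\mathcal Y}(y,\hat y)\le c\|z\|$ whenever $z\in\mathcal F(y)$ and $(y,z)$ is sufficiently close to $(\hat y,0)$.*

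Let $\Lambda$ and $\Omega$ be the linear and the quadratic term in the expansion of $J$ at an extremal control $\hat u$. Osmolovskii and Veliov [15] use the inequality

$$\Lambda(v)+\theta\,\Omega(v)\ge c_0\|v\|_1^2,\qquad v\in\mathcal U-\hat u, \tag{4}$$

with two values of $\theta$. With $\theta=1$ it gives quadratic growth of $J$, and with $\theta=2$ it gives SMsR. Both results hold for every convex compact $U$ and for data that are only measurable in time. We ask for the least multiplier $\theta(U)$ that guarantees SMsR in this class of problems when $U$ is given.

The multiplier 2 is retained in later work on affine problems, see [4, 6] and the survey [13]. Quadratic growth at a local minimizer is known to be equivalent to SMsR of the subdifferential for convex functions [1]. In finite dimensions the same holds for semi-algebraic functions [9] and for a class of twice epi-differentiable functions [2]. In general, SMsR is the stronger property [10], and growth characterizes only the stability of perturbed minimizers over a fixed ball [5]. The curvature of the feasible set enters second-order optimality conditions in [3] and the analysis of gradient methods for affine problems in [16]. We are not aware of earlier results on how the multiplier depends on $U$.

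Section 3 contains two improvements of the theorem in [15]. First, the multiplier can be dropped if the Laplacian of the support function $h$ of $U$ is an $A_1$ weight and $h$ has directional second-order expansions. Second, if $m\ge2$ and the radii of curvature of $U$ lie between $r>0$ and $R$, then 2 can be replaced with

$$\theta_{r,R}:=\left(\frac{\sqrt{2R}+\sqrt r}{\sqrt R+\sqrt{2r}}\right)^2. \tag{5}$$

For instance, $\theta_{r,2r}=9/8$. Neither result assumes anything about the structure of the control or the zeros of the switching function.

In Section 4 we show that (5) is sharp, already for autonomous linear-quadratic problems. We also show that 2 is sharp for sets with a vertex (with data Lipschitz in time), for typical convex sets (with measurable data), and for one semi-algebraic body in $\mathbb R^3$ (with $C^\infty$ data). In every example, other local minimizers accumulate at $\hat u$.

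In Section 5 we prove that, for semi-algebraic $U$, the $A_1$ condition is necessary and sufficient for $\theta(U)=1$. Thus the multiplier can be dropped for a product of two discs, but not for the product of a disc and a segment. The proof of necessity uses data that are discontinuous in time, as permitted in [15]. We claim no such classification for narrower classes of data.

## 2 Preliminary analysis

We work under the standing assumption of [15].

**Assumption (A1).** The functions $f$ and $g$ are affine in $u$ and twice differentiable in $x$. Together with these derivatives, they are measurable and bounded in $t$. The second derivatives are uniformly continuous in $x$ on bounded sets, uniformly in $(t,u)\in[0,T]\times U$.

The norm in $L^k$ is $\|\cdot\|_k$, the closed unit ball of $\mathbb R^m$ is $\mathbb B$, and $s_+=\max\{s,0\}$. Positive constants $c$ and $C$ may change from line to line. Let $H=g+\langle p,f\rangle$ and

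$$\mathcal Y=\{x\in W^{1,1}:x(0)=x^0\}\times\mathcal U\times W^{1,1},\qquad \mathcal Z=L^1\times L^1\times\mathbb R^n\times L^\infty,$$

with the $L^1$-metric in $\mathcal U$. The optimality mapping is

$$\mathcal F(y)=\big(-\dot x+f(\cdot,x,u),\ \ \dot p+\nabla_xH(\cdot,y),\ \ p(T),\ \ \nabla_uH(\cdot,y)+N_{\mathcal U}(u)\big),$$

where $N_{\mathcal U}(u)$ consists of the $L^\infty$-selections of the normal cones $N_U(u(t))$.

Fix a solution $\hat y=(\hat x,\hat u,\hat p)$ of $0\in\mathcal F(y)$, and let a hat denote evaluation along it. Put $\hat A=\hat f_x$, $\hat B=\hat f_u$ and $\hat\sigma=\nabla_u\hat H$. For $v\in L^1$ let

$$\dot{\delta x}=\hat A\delta x+\hat Bv,\quad \delta x(0)=0,\qquad -\dot{\delta p}=\hat A^\top\delta p+\hat H_{xx}\delta x+\hat H_{xu}v,\quad\delta p(T)=0,$$

and define

$$\Lambda(v)=\int_0^T\langle\hat\sigma,v\rangle\,dt,\qquad \Omega(v)=\int_0^T\Big[\tfrac12\langle\hat H_{xx}\delta x,\delta x\rangle+\langle\hat H_{ux}\delta x,v\rangle\Big]dt,\qquad \mathcal Kv=\hat H_{ux}\delta x+\hat B^\top\delta p.$$

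We use two facts from [15]. By Proposition 2.1 there,

$$J(\hat u+v)-J(\hat u)=\Lambda(v)+\Omega(v)+o(\|v\|_1^2),\qquad v\in\mathcal U-\hat u. \tag{6}$$

By the proof of Proposition 3.2 there, the single-valued part of $\mathcal F$ differs from its linearization at $\hat y$ by $o(d_{\mathcal Y}(y,\hat y))$ in $\mathcal Z$.

Integrating the derivative of $\langle\delta p,\delta x\rangle$ gives, as in [6],

$$\int_0^T\langle\mathcal Kv,v\rangle\,dt=2\Omega(v). \tag{7}$$

The operator $\mathcal K:L^1\to L^\infty$ is bounded. If a sequence converges weakly in $L^1$, then the corresponding $\delta x$ and $\delta p$ converge uniformly. Hence $\mathcal K$ maps it to a norm convergent sequence, and $\Omega$ is weakly sequentially continuous.

**Assumption (A2$_\theta$).** There are $c_0>0$ and $\delta_0\in(0,\infty]$ such that (4) holds for all $v\in\mathcal U-\hat u$ with $\|v\|_1<\delta_0$.

Assumptions (A2) and (A2') of [15] are the cases $\theta=1$ and $\theta=2$, with $\delta_0=\infty$.

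Let $h(\xi)=\max_{u\in U}\langle\xi,u\rangle$, so that $\xi\in N_U(u)$ is equivalent to $u\in\partial h(\xi)$. For $u\in\partial h(\xi)$ put

$$D(\xi,u;\eta)=h(\xi+\eta)-h(\xi)-\langle u,\eta\rangle.$$

We omit $u$ if $h$ is differentiable at $\xi$. The function $D$ is convex in $\eta$, and $0\le D\le\operatorname{diam}(U)|\eta|$. Set $\gamma=-\hat\sigma$ and $D_t(\eta)=D(\gamma(t),\hat u(t);\eta)$. For a.e. $t$ and every $v\in U-\hat u(t)$,

$$\langle\hat\sigma(t),v\rangle+D_t(\eta)\ge\langle\eta,v\rangle,\quad\text{with equality if } \hat u(t)+v\in\partial h(\gamma(t)+\eta). \tag{8}$$

Both terms on the left are non-negative.

**Lemma 2.1** *Let (A1) hold and let $\mathcal F$ fail to be SMsR at $\hat y$. Then there are $v_j\in\mathcal U-\hat u$ and $\eta_j\in L^\infty$ such that $0<\varepsilon_j:=\|v_j\|_1\to0$ and*

$$\hat u(t)+v_j(t)\in\partial h(\gamma(t)+\eta_j(t))\ \text{ a.e.},\qquad \|\eta_j+\mathcal Kv_j\|_\infty=o(\varepsilon_j). \tag{9}$$

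*In particular, $\|\eta_j\|_\infty\le C\varepsilon_j$ and*

$$\int_0^T\langle\eta_j,v_j\rangle\,dt+2\Omega(v_j)=o(\varepsilon_j^2). \tag{10}$$

**Proof.** There are $y_j=(x_j,\hat u+v_j,p_j)$ and $z_j\in\mathcal F(y_j)$ with $0<d_j:=d_{\mathcal Y}(y_j,\hat y)\to0$ and $\|z_j\|=o(d_j)$. Thus $y_j$ solves the linearized inclusion with a disturbance of size $o(d_j)$. By Grönwall's inequality, $x_j-\hat x$ and $p_j-\hat p$ differ by $o(d_j)$ in $W^{1,1}$ from the functions $\delta x$ and $\delta p$ generated by $v_j$. Therefore $\varepsilon_j\le d_j\le C\varepsilon_j$ for large $j$. The last component of the linearized inclusion now gives (9), and (10) follows from (7). Q.E.D.

Discarding $D_t(\eta_j)$ in the equality (8) and using (10), we get $\Lambda(v_j)+2\Omega(v_j)\le o(\varepsilon_j^2)$. So (A2$_2$) implies SMsR; this is in essence the argument of [15, Theorem 3.1]. The improvements below come from keeping the discarded term.

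**Definition 2.1** *The number $\theta(U)$ is the least $\theta\ge1$ such that (A2$_\theta$) implies SMsR at $\hat y$, for every problem (1)–(3) with control set $U$ satisfying (A1) and every solution $\hat y$ of its optimality system.*

Since $\Lambda\ge0$, Assumption (A2$_\theta$) becomes stronger as $\theta$ grows. Since $|\Omega(v)|\le C\|v\|_1^2$, it survives a small increase of $\theta$. Hence the least value exists, and $1\le\theta(U)\le2$.

**Remark 2.1** The equality $\theta(U)=1$ means that SMsR and quadratic growth are equivalent at all $L^1$-local minimizers. Indeed, by (6), Assumption (A2$_1$) is equivalent to $J(u)-J(\hat u)\ge c\|u-\hat u\|_1^2$ near $\hat u$.

That SMsR at a local minimizer implies this growth, for any $U$, follows by a known argument (cf. [10]). Suppose that $J(u_j)-J(\hat u)\le\varepsilon_j^2/j$, where $0<\varepsilon_j=\|u_j-\hat u\|_1\to0$. Ekeland's principle gives a local minimizer $u_j'$ of $J+(2\varepsilon_j/j)\|\cdot-u_j'\|_1$ with $\|u_j'-u_j\|_1\le\varepsilon_j/2$. It satisfies the optimality system with a disturbance of norm at most $2\varepsilon_j/j$ in the last component. This contradicts SMsR.

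The distributional Laplacian $\mu=\Delta h$ is a non-negative measure on $\mathbb R^m$. At a unit vector near which $h$ is smooth, its density is the sum of the principal radii of curvature of $U$. Let $\mu[\xi,\rho]$ be the $\mu$-measure of the open ball with center $\xi$ and radius $\rho$, divided by the volume of that ball. Define the maximal function

$$W(\xi)=\sup_{\rho>0}\mu[\xi,\rho].$$

The following estimates are of a standard type.

**Lemma 2.2** *Let $u\in\partial h(\xi)$. With $C$ depending only on $m$,*

$$\rho^2\mu[\xi+\eta,\rho]\le C\max_{|\eta'-\eta|\le2\rho}D(\xi,u;\eta')\qquad\text{for all }\eta\in\mathbb R^m,\ \rho>0. \tag{11}$$

*If $W(\xi)<\infty$, then $h$ is differentiable at $\xi$, and for all $\eta$ and $u'\in\partial h(\xi+\eta)$,*

$$D(\xi;\eta)\le CW(\xi)|\eta|^2,\qquad |u'-u|\le CW(\xi)|\eta|. \tag{12}$$

**Proof.** The function $\phi=D(\xi,u;\cdot)$ is convex and non-negative, $\phi(0)=0$, and $\Delta\phi$ is a translate of $\mu$. Testing $\Delta\phi$ with a cut-off function at scale $\rho$ gives (11).

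By Green's formula, the mean of $\phi$ over the sphere $|\eta|=s$ equals $\frac1m\int_0^s\rho\,\mu[\xi,\rho]\,d\rho\le W(\xi)s^2/(2m)$. By convexity, $\phi(\eta)$ is at most the mean of $\phi$ over $\eta+|\eta|\mathbb B$, which is at most $2^m$ times its mean over $2|\eta|\mathbb B$. This proves the first inequality in (12), and with it the differentiability. The second follows from $|\eta|\langle u'-u,e\rangle\le\phi(\eta+|\eta|e)$ for unit vectors $e$. Q.E.D.

## 3 Strong metric sub-regularity with a multiplier less than two

We introduce two assumptions which involve only the set $U$.

**Assumption (M).** The measure $\Delta h$ has a density $w$ which is an $A_1$ weight [14]. That is, there is $C_M$ such that the mean of $w$ over any ball is at most $C_M$ times its essential infimum on that ball.

**Assumption (D).** If $W(\xi)<\infty$, then $\lim_{\tau\downarrow0}D(\xi;\tau\eta)/\tau^2$ exists for every $\eta$.

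Sums of $A_1$ weights are $A_1$ weights, and so are functions comparable to them. The basic example is $\operatorname{dist}(\xi,L)^{-a}$, where $L$ is a linear subspace of codimension greater than $a\ge0$.

**Theorem 3.1** *If $U$ satisfies (M) and (D), then $\theta(U)=1$.*

We say that the radii of curvature of $U$ lie in $[r,R]$ if the functions $h-r|\cdot|$ and $R|\cdot|-h$ are convex.

**Theorem 3.2** *Let $m\ge2$, and let the radii of curvature of $U$ lie in $[r,R]$, where $0<r<R<\infty$. Then $\theta(U)\le\theta_{r,R}$.*

Both proofs rest on the next proposition, which prevents the variations $v_j$ from concentrating on short time intervals. The difficulty is that $\Omega$ may contribute to the coercivity in (4). We remove its contribution by using rapidly oscillating variations with a small mean.

**Proposition 3.1** *Let (A1), (M) and (A2$_\theta$) hold for some $\theta\ge1$. Then $\int_0^TW(\gamma(t))\,dt<\infty$.*

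**Proof.** Choose $\delta\in(0,1)$ so small that $\theta|\Omega(v)|\le\frac{c_0}{2\delta^2}\|v\|_1^2$ for all $v\in L^1$.

*Step 1.* Take finitely many $v_i\in\mathcal U-\hat u$ and measurable weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$. Put

$$\bar v=\sum_i\alpha_iv_i,\qquad \ell=\int_0^T\sum_i\alpha_i|v_i|\,dt.$$

We claim that

$$\Lambda(\bar v)\ge\frac{c_0}2\ell^2\qquad\text{if }\ \|\bar v\|_1\le\delta\ell\ \text{ and }\ \ell<\delta_0. \tag{13}$$

In each cell of a uniform mesh, use $v_i$ on disjoint subintervals whose lengths are the integrals of $\alpha_i$ over the cell, and use zero on the rest. As the mesh is refined, these feasible variations converge weakly to $\bar v$, and their norms converge to $\ell$. Hence $\Lambda(\bar v)+\theta\Omega(\bar v)\ge c_0\ell^2$, which gives (13).

*Step 2.* Let $Z\subset2\mathbb B$ be a finite $\delta/4$-net of $2\mathbb B$. For $e\in\mathbb B$ put $Z_e=Z\cap(e+\delta\mathbb B)$. For every unit vector $e'$, a point $\zeta\in Z$ nearest to $e+\frac34\delta e'$ lies in $Z_e$ and satisfies $\langle\zeta-e,e'\rangle\ge\delta/2$. Therefore the convex hull of $Z_e$ contains $e+\frac\delta2\mathbb B$.

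Fix $\varepsilon>0$ with $4\varepsilon/c_0<\delta_0$, and choose measurable selections

$$v_\zeta(t)\in\partial h(\gamma(t)+\varepsilon\zeta)-\hat u(t),\qquad\zeta\in Z.$$

By (8), $\langle\hat\sigma,v_\zeta\rangle\le2\varepsilon|v_\zeta|$. For $\zeta\in Z_e$ we also have

$$\delta|v_\zeta|+\langle e,v_\zeta\rangle\ge\langle\zeta,v_\zeta\rangle\ge D_t(\varepsilon\zeta)/\varepsilon.$$

The convexity of $D_t$ and (11) yield, for a.e. $t$ and all $e\in\mathbb B$,

$$\max_{\zeta\in Z}\big(\delta|v_\zeta(t)|+\langle e,v_\zeta(t)\rangle\big)\ \ge\ \frac1\varepsilon\max_{|\zeta-e|\le\delta/2}D_t(\varepsilon\zeta)\ \ge\ c\,\varepsilon\delta^2\mu[\gamma(t)+\varepsilon e,\varepsilon\delta/4].$$

The ball in the last expression is contained in every ball with center $\gamma(t)$ and radius at least $2\varepsilon$. By (M), that expression is at least $c_1\varepsilon W_\varepsilon(t)$, where

$$W_\varepsilon(t)=\sup_{\rho\ge2\varepsilon}\mu[\gamma(t),\rho]$$

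and $c_1>0$ does not depend on $t$, $e$ or $\varepsilon$.

Apply the minimax theorem to $e\in\mathbb B$ and the probability vectors on $Z$. It gives weights $\alpha_\zeta(t)\ge0$ with sum one such that

$$\delta\sum_\zeta\alpha_\zeta(t)|v_\zeta(t)|-\Big|\sum_\zeta\alpha_\zeta(t)v_\zeta(t)\Big|\ge c_1\varepsilon W_\varepsilon(t). \tag{14}$$

The weights can be chosen measurable, as maximizers of a Carathéodory function on a simplex.

*Step 3.* For these weights, (14) and the bound on $\langle\hat\sigma,v_\zeta\rangle$ give

$$\|\bar v\|_1\le\delta\ell,\qquad \ell\ge c_1\varepsilon\int_0^TW_\varepsilon\,dt,\qquad\Lambda(\bar v)\le2\varepsilon\ell.$$

Suppose that $\ell>4\varepsilon/c_0$. Multiplying all weights by a suitable number in $(0,1]$, we obtain $4\varepsilon/c_0<\ell<\delta_0$ and preserve the first and the third inequality. This contradicts (13). Hence $\int_0^TW_\varepsilon\,dt\le4/(c_0c_1)$, and monotone convergence as $\varepsilon\downarrow0$ completes the proof. Q.E.D.

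Under the assumptions of the proposition, (12) shows that the sequences from Lemma 2.1 satisfy

$$|v_j(t)|\le C\varepsilon_jW(\gamma(t)),\qquad W(\gamma(\cdot))\in L^1. \tag{15}$$

**Proof of Theorem 3.1.** Suppose that (A2$_1$) holds and SMsR fails. By (15) and the Dunford–Pettis theorem, we may assume that $v_j/\varepsilon_j$ converges weakly in $L^1$. By (9), $\zeta_j:=\eta_j/\varepsilon_j$ then converges in $L^\infty$ to some $\zeta$.

Fix $t$ outside a null set and omit it from the notation. By (D), the convex functions $\phi_j(\eta)=D_t(\varepsilon_j\eta)/\varepsilon_j^2$ converge pointwise, hence locally uniformly, to a finite function $Q$. This function is positively homogeneous of degree two. Since $v_j/\varepsilon_j\in\partial\phi_j(\zeta_j)$,

$$\phi_j(s\zeta_j)-\phi_j(\zeta_j)\ge(s-1)\langle\eta_j,v_j\rangle/\varepsilon_j^2,\qquad s>0.$$

Every cluster point $a$ of the bounded sequence $\langle\eta_j,v_j\rangle/\varepsilon_j^2$ therefore satisfies $(s^2-1)Q(\zeta)\ge(s-1)a$ for all $s>0$. This forces $a=2Q(\zeta)$. From the equality in (8) we get

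$$\varepsilon_j^{-2}\big(2\langle\hat\sigma,v_j\rangle-\langle\eta_j,v_j\rangle\big)=\varepsilon_j^{-2}\langle\eta_j,v_j\rangle-2\phi_j(\zeta_j)\to0.$$

By (8) and (15), the left-hand side is bounded in absolute value by $CW(\gamma(t))$. Dominated convergence and (10) give $\Lambda(v_j)+\Omega(v_j)=o(\varepsilon_j^2)$, which contradicts (A2$_1$). Q.E.D.

In Theorem 3.2 the limit $Q$ need not exist. We test (4) with a stretched variation instead. Put $S=R-r$ and

$$\lambda=\sqrt{2/\theta_{r,R}}=1+\frac{\sqrt r}{\sqrt{2R}+\sqrt r},\qquad\text{so that}\qquad\frac{\lambda^2}2+(\lambda-1)^2\frac Sr=1. \tag{16}$$

**Lemma 3.1** *Let $U$ be as in Theorem 3.2. For $|\nu|=1$ and sufficiently small $\zeta\in\mathbb R^m$, put $u=\nabla h(\nu)$ and $v=\nabla h(\nu+\zeta)-u$. There is $v'\in U-u$, depending continuously on $(\nu,\zeta)$, such that, uniformly in $\nu$,*

$$|v'-\lambda v|\le C|\zeta|^2,\qquad-\langle\nu,v'\rangle\le\langle\zeta,v\rangle+C|\zeta|^3.$$

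**Proof.** The functions $h_0=h-r|\cdot|$ and $h_1=R|\cdot|-h$ are the support functions of sets $U_0$ and $U_1$ with $U=U_0+r\mathbb B$ and $U_0+U_1=S\mathbb B$. They are differentiable away from zero, because they are convex and their sum is. Put

$$\nu'=\frac{\nu+\zeta}{|\nu+\zeta|},\qquad d=\nu'-\nu,\qquad z=\nabla h_0(\nu')-\nabla h_0(\nu),$$

so that $v=z+rd$. The point $S\nu'-z=\nabla h_0(\nu)+\nabla h_1(\nu')$ lies in $S\mathbb B$, and $\langle\nu,z\rangle\le0$. Hence

$$\frac{|z|^2}{2S}\le\langle\nu',z\rangle\le\langle d,z\rangle. \tag{17}$$

It follows that $z$ and $v$ are $O(|\zeta|)$, while $\langle\nu',v\rangle$ and $\langle\nu,v\rangle$ are $O(|\zeta|^2)$. Since $d=\zeta-\langle\zeta,\nu\rangle\nu+O(|\zeta|^2)$, we also have $\langle d,v\rangle=\langle\zeta,v\rangle+O(|\zeta|^3)$.

The vector $\nu'+(\lambda-1)v/r$ has length $1+O(|\zeta|^2)$. Let $\nu''$ be its normalization, and define

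$$v'=\nabla h_0(\nu')+r\nu''-u=z+r(\nu''-\nu)\in U-u.$$

We have $r(\nu''-\nu)=\lambda rd+(\lambda-1)z+O(|\zeta|^2)$, which gives the first estimate. By (17),

$$-\langle\nu,v'\rangle=\langle d,z\rangle-\langle\nu',z\rangle+\frac r2|\nu''-\nu|^2\le\langle d,z\rangle-\frac{|z|^2}{2S}+\frac{|\lambda rd+(\lambda-1)z|^2}{2r}+C|\zeta|^3.$$

The Cauchy–Schwarz inequality and (16) give

$$|\lambda rd+(\lambda-1)z|^2\le2r^2|d|^2+\frac rS|z|^2.$$

Thus $-\langle\nu,v'\rangle\le\langle d,z+rd\rangle+C|\zeta|^3$, and the second estimate follows. Q.E.D.

**Proof of Theorem 3.2.** We have $r(m-1)/|\xi|\le\Delta h\le R(m-1)/|\xi|$ in the sense of measures. Hence (M) holds and $W(\xi)\ge r/|\xi|$.

Suppose that (A2$_\theta$) holds with $\theta=\theta_{r,R}$ and that SMsR fails. Then (15) holds and $1/|\gamma|\in L^1$. On $G_j=\{t:|\gamma(t)|\ge\sqrt{\varepsilon_j}\}$ define $v_j'(t)$ by Lemma 3.1, with $\nu=\gamma/|\gamma|$ and $\zeta=\eta_j/|\gamma|$. Elsewhere put $v_j'=0$. The measure of $[0,T]\setminus G_j$ tends to zero, so

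$$\|v_j'-\lambda v_j\|_1\le C\varepsilon_j^{3/2}\int_0^T\frac{dt}{|\gamma|}+C\varepsilon_j\int_{[0,T]\setminus G_j}W(\gamma)\,dt=o(\varepsilon_j).$$

Since $\langle\eta_j,v_j\rangle\ge0$ a.e., the lemma also gives

$$\Lambda(v_j')\le\int_0^T\langle\eta_j,v_j\rangle\,dt+C\varepsilon_j^{5/2}\int_0^T\frac{dt}{|\gamma|}.$$

Finally, $\theta\lambda^2=2$ implies $\theta\Omega(v_j')=2\Omega(v_j)+o(\varepsilon_j^2)$. By (10), $\Lambda(v_j')+\theta\Omega(v_j')\le o(\varepsilon_j^2)$. As $\|v_j'\|_1/\varepsilon_j\to\lambda$, this contradicts (A2$_\theta$). Q.E.D.

## 4 Lower bounds for the multiplier

By a *$\theta$-counterexample* we mean a problem and a solution $\hat y$ of its optimality system such that (A1) and (A2$_\theta$) hold, but $\hat u$ is the $L^1$-limit of local minimizers different from $\hat u$. Then $\hat y$ is not an isolated solution, so SMsR fails and $\theta(U)>\theta$. A *vertex* of $U$ is a point whose normal cone has non-empty interior.

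**Theorem 4.1** *In each of the following cases there is, for every $\theta\in[1,2)$, a linear-quadratic $\theta$-counterexample with $\delta_0=\infty$. In particular, $\theta(U)=2$.*

*(a) There are $\xi$ and $u\in\partial h(\xi)$ with $D(\xi,u;\eta)=o(|\eta|^2)$ as $\eta\to0$. This holds for a residual set of convex compact sets in the Hausdorff metric.*

*(b) The set $U$ has a vertex. Here the data can be taken Lipschitz in $t$.*

*(c) The set $U\subset\mathbb R^3$ is the convex hull of the two discs $\mathbb B\cap\{u_2=0\}$ and $\mathbb B\cap\{u_3=0\}$. Here the data can be taken of class $C^\infty$.*

**Theorem 4.2** *Let $m\ge2$ and $0<r<R<\infty$. There is a set $U$ with radii of curvature in $[r,R]$ which admits an autonomous linear-quadratic $\theta$-counterexample for every $\theta\in[1,\theta_{r,R})$. Thus $\theta(U)=\theta_{r,R}$, and every number in $(1,2)$ is a value of $\theta(\cdot)$.*

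The examples use the fact that, for a convex function with $\Phi(0)=\Phi'(0)=0$, the upper limits of $\Phi'(\tau)/\tau$ and $2\Phi(\tau)/\tau^2$ at zero may differ by a factor of up to two. The comparison of these two notions of curvature goes back to Jessen [12]. Our task is to produce such a function from a given set $U$ while keeping coercivity in $L^1$.

A *profile* is a triple $(\gamma,\hat u,b)$ of bounded measurable functions $[0,T]\to\mathbb R^m$ with $\hat u(t)\in\partial h(\gamma(t))$ and $|b(t)|\le1$. We associate with it the functions

$$\Psi(\varepsilon)=\int_0^T\max_{|\eta|\le\varepsilon}D_t(\eta)\,dt,\qquad\Phi(\tau)=\int_0^TD_t(\tau b(t))\,dt.$$

The function $\Phi$ is convex and $0\le\Phi(\tau)\le\Psi(|\tau|)$. We write $\Phi'$ for its right derivative. For $k>0$ consider the problem with scalar state and

$$f=\langle b(t),u-\hat u(t)\rangle,\qquad g=-\langle\gamma(t),u\rangle-kx\langle b(t),u-\hat u(t)\rangle,\qquad x^0=0. \tag{18}$$

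**Proposition 4.1** *Let $\alpha,\beta>0$ and $\tau_0\in(0,\infty]$. Suppose that a profile satisfies*

$$\Psi(\varepsilon)\le C\varepsilon^2\ \ (\varepsilon>0),\qquad\Phi(\tau)\le\frac\alpha2\tau^2\ \ (|\tau|<\tau_0),\qquad\Phi'(\tau_j)\ge\beta\tau_j \tag{19}$$

*for a sequence of positive numbers $\tau_j\to0$. If $\theta\ge1$ and $\theta\alpha<1/k<\beta$, then (18) is a $\theta$-counterexample, with $\delta_0=\alpha\tau_0$.*

**Proof.** The triple $(0,\hat u,0)$ solves the optimality system, with $\hat\sigma=-\gamma$. For $v\in\mathcal U-\hat u$ put $X(v)=\int_0^T\langle b,v\rangle\,dt$. Then $\Omega(v)=-\frac k2X(v)^2$, and (6) holds without a remainder.

Integrating (8) with $\eta=\varepsilon v/|v|$ (and $\eta=0$ where $v=0$) gives $\Lambda(v)\ge\varepsilon\|v\|_1-C\varepsilon^2$. Hence $\Lambda(v)\ge\|v\|_1^2/(4C)$. Integrating it with $\eta=\tau b$ gives

$$\Lambda(v)\ge\tau X(v)-\Phi(\tau). \tag{20}$$

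If $\|v\|_1<\alpha\tau_0$, the choice $\tau=X(v)/\alpha$ yields $\Lambda(v)\ge X(v)^2/(2\alpha)$. Thus $\Lambda(v)+\theta\Omega(v)\ge(1-\theta k\alpha)\Lambda(v)$, which proves (A2$_\theta$).

Put $E(\tau)=\tau^2/(2k)-\Phi(\tau)$ and fix $\bar\tau\in(0,\tau_0)$. We have $E(\tau)\ge c\tau^2$ on $[0,\bar\tau]$, $E(\tau_j)\to0$ and $E'(\tau_j)<0$. For large $j$, a minimizer $\tau_j^*$ of $E$ on $[\tau_j,\bar\tau]$ is therefore an interior point, and $\tau_j^*\to0$. At this point the convex function $\Phi$ is touched from above by a parabola, so $\partial\Phi(\tau_j^*)=\{\tau_j^*/k\}$.

Choose a measurable selection $v_j\in\partial h(\gamma+\tau_j^*b)-\hat u$. For $v=v_j$, equality holds in (20) at $\tau=\tau_j^*$. Hence $X(v_j)\in\partial\Phi(\tau_j^*)$, that is, $kX(v_j)=\tau_j^*>0$. Moreover, $\Lambda(v_j)\le(\tau_j^*)^2/k$, so $\|v_j\|_1\to0$. Finally, (20) with $\tau=kX(v)$ gives

$$J(\hat u+v)-J(\hat u)\ge E(kX(v)),$$

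with equality for $v=v_j$. Since $X$ is continuous, $\hat u+v_j$ is a local minimizer. Q.E.D.

The next proposition allows us to construct a profile one scale at a time.

**Proposition 4.2** *Suppose that a sequence of profiles, on intervals $[0,T_j]$, satisfies*

$$\Psi_j(\varepsilon)\le C\varepsilon^2\ \ (\varepsilon>0),\qquad\Phi_j(\tau)\le\frac\alpha2\tau^2\ \ (\tau\in\mathbb R),\qquad\Phi_j'(\tau_j)\ge\beta\tau_j\ \text{ for some }\tau_j>0,$$

*with $C,\alpha,\beta$ independent of $j$. Suppose also that $\limsup_{\varepsilon\downarrow0}\Psi_j(\varepsilon)/\varepsilon^2$ tends to zero as $j\to\infty$. Then for every $\theta\in[1,\beta/\alpha)$ there is a $\theta$-counterexample of the form (18) with $\delta_0=\infty$.*

**Proof.** Fix $\delta>0$ with $\theta(\alpha+2\delta)<\beta$. Each $\Psi_j$ grows at most linearly. After passing to a subsequence, there are therefore compact intervals $I_j\subset(0,\infty)$, $j\ge1$, such that $\Psi_j(\varepsilon)\le2^{-j}\delta\varepsilon^2$ for $\varepsilon\notin I_j$.

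Replace the $j$-th profile with $t\mapsto(\rho_j\gamma_j,\hat u_j,b_j)(t/\rho_j)$ on $[0,\rho_jT_j]$. Since $h$ is positively homogeneous, the associated functions become $\rho_j^2\Psi_j(\varepsilon/\rho_j)$ and $\rho_j^2\Phi_j(\tau/\rho_j)$. Let $\rho_j>0$ decrease so fast that the intervals $\rho_jI_j$ are disjoint and $\rho_j(T_j+\tau_j+\|\gamma_j\|_\infty)\le2^{-j}$.

Concatenating these profiles gives a profile on a finite interval, whose functions $\Psi$ and $\Phi$ are the sums of the rescaled ones. Each positive number belongs to at most one interval $\rho_jI_j$, so

$$\Psi(\varepsilon)\le(C+\delta)\varepsilon^2,\qquad\Phi(\tau)\le\tfrac12(\alpha+2\delta)\tau^2.$$

All summands of $\Phi$ are non-decreasing on $(0,\infty)$, so $\Phi'(\rho_j\tau_j)\ge\beta\rho_j\tau_j$. Proposition 4.1 applies. Q.E.D.

**Proof of Theorem 4.1.** (a) The function $h$ is differentiable at $\xi$, and $U$ is not a singleton. Hence $\xi\ne0$, and after normalizing $|\xi|=1$ the width $\omega=h(\xi)+h(-\xi)$ is positive. For every $j$ take the constant profile $(\xi,u,-\xi)$ on $[0,1]$. Then $\Psi_j(\varepsilon)/\varepsilon^2$ is bounded and tends to zero as $\varepsilon\downarrow0$. Moreover,

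$$\Phi_j(\tau)=\omega(\tau-1)_+\le\omega\tau^2/4,\qquad\Phi_j'(1)=\omega.$$

Proposition 4.2 applies with $\alpha=\omega/2$ and $\beta=\omega$.

The genericity is a dual counterpart of Zamfirescu's theorem [17]. Let $\mathcal O_i$ be the class of sets $U$ for which some $\chi\in C_c^\infty(\mathbb R^m;[0,1])$ satisfies

$$\int h\,\Delta\chi\,d\xi+\int_{\mathbb B}(1-\chi)\,d\xi<1/i.$$

This class is open, and it is dense because it contains all polytopes. For $U\in\bigcap_i\mathcal O_i$, the density $w$ of the absolutely continuous part of $\Delta h$ satisfies $\int_{\mathbb B}\min\{w,1\}\,d\xi=0$. By Alexandrov's theorem [11, Sect. 6.4], at almost every point $h$ has a second-order expansion whose Hessian is positive semi-definite with trace $w$. This Hessian vanishes a.e. in $\mathbb B$, as required.

(b) Take a unit vector $\xi$ interior to the normal cone at the vertex. Then $D(\xi;\eta)=0$ for $|\eta|\le c$, so (a) applies. In the resulting profile, $\hat u$ and $b$ are constant, and $\gamma$ takes the successive values $\rho_j\xi$. Insert between them intervals on which $\gamma$ moves linearly from $\rho_j\xi$ to $\rho_{j+1}\xi$ with speed $L$. This makes $\gamma$ Lipschitz and does not decrease $\Phi'$ on $(0,\infty)$. It adds to $\Psi(\varepsilon)$, and to $\Phi(\pm\varepsilon)$, at most

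$$\frac1L\int_0^{\varepsilon/c}\operatorname{diam}(U)\,\varepsilon\,d\rho=\frac{\operatorname{diam}(U)}{cL}\,\varepsilon^2.$$

For large $L$, Proposition 4.1 still applies.

(c) Here $h=\max\{h_2,h_3\}$, where $h_i(\xi)=(\xi_1^2+\xi_i^2)^{1/2}$. Fix $N\ge3$ and a smooth non-decreasing function $\varrho:(0,\infty)\to(0,\infty)$ with $\varrho(Nz)=N\varrho(z)$ and $\varrho=1$ on $[1/N,1-1/N]$. For $\tau>0$,

$$\Phi_0(\tau):=\int_0^\infty(\tau-\varrho(z))_+\,dz\le\sum_{i\in\mathbb Z}N^i(\tau-N^i)_+\le\Big(\frac14+\frac1{N-1}\Big)\tau^2.$$

Indeed, the last non-zero term is at most $\tau^2/4$, and the preceding ones are bounded by a geometric series. Define

$$a(t)=t^{-2}e^{-1/t},\quad s(t)=\varrho(e^{-1/t}),\quad\gamma=(1,a,a-s),\quad\hat u=\frac{(1,a,0)}{\sqrt{1+a^2}},\quad b=(0,0,1).$$

The function $s$ is $e^{-1/t}$ times a smooth periodic function of $1/t$. So all these functions extend smoothly to $t=0$. Take $T$ so small that $0<s<a\le T$ on $(0,T]$. Then $\hat u=\nabla h(\gamma)$.

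For $|\eta|\le\varepsilon\le1/2$ we have $(h_2+h_3)(\gamma+\eta)\ge1$, and therefore

$$D_t(\eta)\le C\varepsilon^2+(h_3^2-h_2^2)_+(\gamma+\eta)\le C\varepsilon^2+(2\varepsilon-s)_+(2a+2\varepsilon).$$

The substitution $z=e^{-1/t}$, $dz=a\,dt$, gives $\Psi(\varepsilon)\le C\varepsilon^2+2\Phi_0(2\varepsilon)$. Together with the linear growth of $\Psi$, this proves the first condition in (19). Next,

$$D_t(\tau b)=\Big(\sqrt{1+(a-s+\tau)^2}-\sqrt{1+a^2}\Big)_+\le a(|\tau|-s)_++\tau^2/2.$$

So the second condition holds with $\alpha=\frac12+\frac2{N-1}+T$ and $\tau_0=\infty$. Finally, for $\tau_j=N^{-j}\le e^{-1/T}$,

$$\Phi'(\tau_j)\ge\int_{\{s\le\tau_j\}}\frac{a\,dt}{\sqrt{1+a^2}}\ge\frac{1-1/N}{\sqrt{1+T^2}}\,\tau_j=:\beta\tau_j.$$

Taking $N$ large and then $T$ small makes $\beta/\alpha$ arbitrarily close to 2. Q.E.D.

**Proof of Theorem 4.2.** Let $S$ and $\lambda$ be as in (16), and put $\kappa=2(\lambda-1)/\lambda\in(0,1)$. Choose $\tau_j\downarrow0$ with $\tau_{j+1}/\tau_j\to0$. Let $\varrho=R$ on the intervals $I_j=[(1-\kappa)\tau_j,\tau_j]$ and $\varrho=r$ elsewhere. For $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{m-1}$ define

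$$h(\xi)=\int_0^\infty\max\{|\xi'|,s|\xi_1|\}\,\frac{\varrho(s)\,ds}{(1+s^2)^{3/2}}.$$

For $\varrho\equiv1$ this integral equals $|\xi|$. Hence $h$ is the support function of a set $U$ with radii of curvature in $[r,R]$.

Let $e_1,e_2$ be the first two coordinate vectors, and take the constant profile $(e_1,\nabla h(e_1),e_2)$ on $[0,1]$. By symmetry, (18) becomes $\dot x=u_2$, $g=-u_1-kxu_2$. The first condition in (19) follows from (12), and

$$\Phi(\tau)=\int_0^\infty(|\tau|-s)_+\frac{\varrho(s)\,ds}{(1+s^2)^{3/2}},\qquad\liminf_{j\to\infty}\frac{\Phi'(\tau_j)}{\tau_j}\ge r+S\kappa.$$

The integral $\int_{I_j}(\tau-s)_+\,ds$ equals $\kappa\tau_j(\tau-(1-\kappa/2)\tau_j)$ for $\tau\ge\tau_j$, and it is at most $\kappa^2\tau^2/2$ for $0<\tau\le\tau_j$. In both cases it is at most

$$\frac\kappa{2-\kappa}\cdot\frac{\tau^2}2=(\lambda-1)\frac{\tau^2}2.$$

Given a small $\tau>0$, let $j$ be the first index with $(1-\kappa)\tau_j<\tau$. The earlier intervals contribute nothing, and the later ones contribute at most $\tau\tau_{j+1}=o(\tau^2)$ in total. Consequently,

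$$\limsup_{\tau\to0}\frac{2\Phi(\tau)}{\tau^2}\le r+S(\lambda-1).$$

By (16), $(r+S\kappa)/(r+S(\lambda-1))=2/\lambda^2=\theta_{r,R}$. Proposition 4.1 provides the counterexamples, and Theorem 3.2 gives $\theta(U)=\theta_{r,R}$. Q.E.D.

**Remark 4.1** In [15, Theorem 3.1] the parameters of SMsR depend only on $c_0$ and on bounds for the data. Theorems 3.1 and 3.2 make no such claim, and it would be false for every $U$ and every $\theta\in[1,2)$.

To see this, take a unit vector $\xi$ with $W(\xi)<\infty$, and let $\omega$ be the corresponding width. Put $(\gamma,b)=(\rho\xi,-\xi)$ on $[0,\rho]$ and $(\gamma,b)=(\xi,0)$ on $(\rho,1]$. Then $\Psi(\varepsilon)\le C\varepsilon^2$ uniformly in $\rho\in(0,1)$, and $\Phi(\tau)=\omega\rho(\tau-\rho)_+$. For $1<k\omega<2/\theta$, the proof of Proposition 4.1 gives (A2$_\theta$) with $\delta_0=\infty$ and $c_0$ independent of $\rho$. Yet the local minimum of $E$ at $k\omega\rho$ produces a second local minimizer at distance $O(\rho)$ from $\hat u$.

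## 5 The case of a semi-algebraic control set

A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equalities and inequalities. We use the standard facts that such sets are stable under first-order definitions and admit semi-algebraic selections [8]. We also use that a semi-algebraic function is $C^2$ outside a closed semi-algebraic null set and, in one variable, has Puiseux expansions.

**Theorem 5.1** *For a semi-algebraic set $U$ the following statements are equivalent:*

*(i) $\theta(U)=1$;*

*(ii) in every problem with control set $U$ satisfying (A1), each local minimizer with quadratic growth in $L^1$ is isolated among the local minimizers;*

*(iii) Assumption (M) holds.*

**Proof.** If $W(\xi)<\infty$, then $\tau\mapsto D(\xi;\tau\eta)/\tau^2$ is bounded and semi-algebraic, so it has a limit as $\tau\downarrow0$. Thus (D) holds, and (iii) implies (i) by Theorem 3.1. Statement (i) implies (ii), because local minimizers solve the optimality system. It remains to construct a 1-counterexample when (M) fails.

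*Step 1: points of relatively small Hessian.* Let $O$ be an open semi-algebraic set of full measure on which $h$ is $C^2$. For $\xi\in O$ put

$$w(\xi)=\Delta h(\xi),\qquad V(\xi)=\sup_{\eta\ne0}\frac{2D(\xi;\eta)}{|\eta|^2}\in(0,\infty).$$

Both functions are semi-algebraic, and $W\le CV$ by (11).

We claim that $\inf_Ow/V=0$. Otherwise $W\le Cw$ a.e. The functions $\mu[\cdot,\rho]\le Cw$ converge weakly to $\mu$ as $\rho\downarrow0$, so $\mu$ is absolutely continuous, with density $w$. Its mean over any ball is at most $2^mW(\xi)\le2^mCw(\xi)$ for almost every $\xi$ in that ball. This is (M), a contradiction.

Hence there is a semi-algebraic map $(0,1/2)\ni s\mapsto\xi_s\in O$ with $w(\xi_s)\le sV(\xi_s)$. Put

$$q_s(\tau)=\frac2{V(\xi_s)\tau^2}\max_{|\eta|=\tau}D(\xi_s;\eta),\qquad\tau>0.$$

This function is continuous and has supremum 1. Its limit at zero is at most $s$, and its limit at infinity is zero.

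*Step 2: two levels reached at comparable scales.* For $a\in(1/2,1)$ let $\tau^-(s,a)$ and $\tau^+(s,a)$ be the smallest and the largest solution of $q_s(\tau)=a$. These functions are semi-algebraic, so there is a non-zero polynomial $P$ with $P(s,a,\tau^\pm(s,a))=0$. For fixed $a$, each of them is asymptotic to a positive multiple of a power of $s$ as $s\downarrow0$.

For all but finitely many $a$, the polynomial $P(\cdot,a,\cdot)$ is non-zero, and two of its monomials must have the same order in $s$. The exponents are then quotients of integers bounded by $\deg P$, so they belong to a finite set.

Among the levels $1-4^{-i}$, $i\ge1$, we can therefore find $a<a'$ with the same pair of exponents. Put $\kappa=1-a$, so that $a'\ge1-\kappa/4$, and write $t_s^\pm=\tau^\pm(s,a')$. There is $L>1$ such that, for all small $s$,

$$t_s^-\le L\,\tau^-(s,a),\qquad\tau^+(s,a)\le L\,t_s^+. \tag{21}$$

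*Step 3: the profiles.* We overlap the first rise of $q_s$ with its last descent. Choose unit vectors $b_s^\pm$ such that the maximum defining $q_s(t_s^\pm)$ is attained at $t_s^\pm b_s^\pm$. Consider the profile with two constant pieces, of lengths $1/(V(\xi_s)t_s^\pm)$, on which

$$\gamma=\xi_s/t_s^\pm,\qquad\hat u=\nabla h(\xi_s),\qquad b=b_s^\pm.$$

By homogeneity and convexity,

$$\frac{2\Psi_s(\varepsilon)}{\varepsilon^2}=q_s(t_s^-\varepsilon)+q_s(t_s^+\varepsilon),\qquad2\Phi_s(1)=2a'\ge2-\kappa/2.$$

In particular, $\Psi_s(\varepsilon)\le\varepsilon^2$ and $\limsup_{\varepsilon\downarrow0}\Psi_s(\varepsilon)/\varepsilon^2\le s$. By (21),

$$\frac{2\Phi_s(\tau)}{\tau^2}\le1+a=2-\kappa\qquad\text{if }\ 0<|\tau|\le1/L\ \text{ or }\ |\tau|\ge L.$$

Hence $2\Phi_s(\tau)/\tau^2$ attains its maximum $\alpha_s\in[2-\kappa/2,2]$ over $\tau\ne0$ at a point $\tau^*$ with $1/L<|\tau^*|<L$. Changing the sign of $b$ if necessary, we may assume that $\tau^*>0$. Then

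$$\int_{1/L}^{\tau^*}\big(\Phi_s'(\tau)-\alpha_s\tau\big)\,d\tau=\frac{\alpha_s}{2L^2}-\Phi_s(1/L)\ge\frac\kappa{4L^2}.$$

Since $\int_{1/L}^{\tau^*}\tau\,d\tau<L^2/2$, there is $\tau_s\in(1/L,\tau^*)$ with

$$\Phi_s'(\tau_s)\ge\Big(\alpha_s+\frac\kappa{2L^4}\Big)\tau_s.$$

Divide the lengths of both pieces by $\alpha_s\in[1,2]$, and let $s$ run through a sequence tending to zero. The assumptions of Proposition 4.2 hold with $\alpha=1$ and $\beta=1+\kappa/(4L^4)>1$. We obtain a 1-counterexample, so (ii) fails. Q.E.D.

This counterexample has $\delta_0=\infty$ and no remainder in (6). Its control $\hat u$ is therefore the unique global minimizer and satisfies Assumption (A2) of [15] in its original form. By Theorem 4.2, (M) alone does not imply $\theta(U)=1$ for sets that are not semi-algebraic.

**Corollary 5.1** *(a) Let $U$ be a finite Minkowski sum or Cartesian product of ellipsoids of positive dimension. Then $\theta(U)=1$ if and only if none of them is a segment.*

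*(b) Let $U$ be the unit ball of the $\ell^p$-norm in $\mathbb R^m$, $m\ge2$. Then $\theta(U)=1$ for $2\le p<\infty$, and $\theta(U)=2$ for $1\le p<2$ and for $p=\infty$.*

**Proof.** (a) Up to a linear function, $h(\xi)=\sum_i|A_i\xi|$ with non-zero matrices $A_i$. If $A_i$ has rank at least two, then $\Delta|A_i\xi|$ is comparable to $1/\operatorname{dist}(\xi,\ker A_i)$, which is an $A_1$ weight. If some $A_i$ has rank one, then $\Delta h$ has a singular part. Theorem 5.1 gives the claim.

(b) Here $h$ is the $\ell^q$-norm, where $1/p+1/q=1$. For $p=1$ and $p=\infty$ the set $U$ has a vertex. For $1<p<2$ we have $D(e_1;\eta)=O(|\eta|^q)=o(|\eta|^2)$. Theorem 4.1 covers these cases.

For $2\le p<\infty$,

$$\Delta h=(q-1)h^{1-q}\sum_i|\xi_i|^{q-2}\big(1-|\xi_i|^q/h^q\big),$$

which is comparable to $\sum_i|\xi|^{1-q}|\xi_i|^{q-2}$. Consider a ball of radius $\rho$. If its center has norm at least $2\rho$, each summand is comparable on it to a constant multiple of the $A_1$ weight $|\xi_i|^{q-2}$. Otherwise the ball lies in $3\rho\mathbb B$. There each summand is at least $1/(3\rho)$ and, by homogeneity and local integrability, has mean at most $C/\rho$. Thus (M) holds. Assumption (D) holds because $h$ is smooth near every point where $W$ is finite. Theorem 3.1 completes the proof. Q.E.D.
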